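# Chaos Hidden in Bandit Feedback: A Sharp Entropy Threshold and the Exponential Cost of Detecting Non-Periodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohnishi, Ishikawa, Kuroki and Ikeda estimate the period of a nearly periodic system from polynomially many bandit observations under conditionally $R$-sub-Gaussian noise. They leave open whether non-periodic systems can be identified and whether Lyapunov exponents can be estimated. We determine how far their model extends when the arms lie in the unit ball.

Take an ergodic system in $\mathbb R^k$ with entropy $h$, at mean-square distance $\rho^2$ from the sequences of a given period $L$. Place it in $\mathbb R^d$ by an unknown isometry, and call $\kappa=2R^2h/\rho^2$ its ratio. If $\kappa<1$, one non-adaptive algorithm distinguishes it from every $L$-periodic trajectory with $(1-\kappa)^{-kd/2}e^{o(d)}$ samples, for a fixed system as $d\to\infty$. For every $k$ and $\kappa$, this exponent is optimal in the worst case over systems, even for adaptive learners that know the system. The threshold $\kappa=1$ is also sharp: there are smooth systems with ratio arbitrarily close to one whose rewards can be exactly i.i.d. Gaussian, whatever arms are pulled. The lower bounds use noise whose law depends on the state, which the model permits.

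## 1 Introduction

Ohnishi et al. (2024) ask which information about a dynamical system can be estimated efficiently from noisy scalar measurements. For nearly periodic systems they recover periods and eigenvalues by exponential sums. A feature of their work is its general noise class: the noise need only be a sub-Gaussian martingale difference. Among their future directions are the identification of non-periodic systems and the estimation of Lyapunov exponents.

We show that, under this noise class, even a small positive entropy can make non-periodicity exponentially expensive to detect. Beyond an explicit entropy threshold, detection can be impossible.

**Dynamic structure in bandit feedback.** A hidden state $\theta_t\in\mathbb R^d$ follows a deterministic map. At time $t$ the learner pulls an arm $x_t$ and receives
$$r_t=\langle x_t,\theta_t\rangle+\eta_t .$$
The learner holds a candidate period $L$, for example the output of a period estimator. It must decide whether the trajectory has that period.

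**Brief overview of the mechanism.** Under a periodic trajectory, the residuals of $m$ rewards imitate a prescribed pattern of energy $m\rho^2$ with probability at most $e^{-m\rho^2/2R^2}$. A system of entropy $h$ repeats each of its typical patterns with frequency about $e^{-mh}$. If $h<\rho^2/2R^2$, these repetitions cannot be explained by noise. Seeing them requires arms well aligned with the system, and we show that the rewards may carry no information until such arms are found by chance.

**Our contributions.** All results concern arms in the unit ball and the noise class above.

1. One algorithm detects every fixed system in $\mathbb R^k$ of ratio $\kappa<1$ with $(1-\kappa)^{-kd/2}e^{o(d)}$ samples (Theorem 5.1).
2. There are smooth systems with ratio arbitrarily close to one that no learner can tell from a fixed point. Every invertible ergodic system of finite positive entropy has a measurable realization of this kind (Theorem 5.4).
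3. For every $k$ and $\kappa\in(0,1)$, the worst-case exponent is exactly $\frac k2\ln\frac1{1-\kappa}$ (Theorem 5.7 and Corollary 5.8).
4. The logistic map on an unknown line needs exponentially many samples at every fixed $R>0$. For $R\ge1$, Lyapunov exponents and cyclic periods of chaotic systems are not identifiable (Section 6).

**Summary of technical contributions and challenges.**

- The horizon is exponential in $d$, so a small leak of information in each block would accumulate. Our masking rule makes each reward exactly Gaussian, and requires only an upper bound on a posterior probability.
- The factor $k$ requires that one well-aligned arm need not reveal anything. We use a code that stays unpredictable under every product-form likelihood of bounded size.
- The state must determine its own future. We write the future into a small perturbation that cancels exactly from the law of the rewards.

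**Notations.** We write $[k]=\{1,\dots,k\}$, and $e_1,\dots,e_k$ for the standard basis, with $e_0=0$. The set of $d\times k$ matrices with orthonormal columns is $\mathbb V_{d,k}$. Entropies are in nats, and $H(\alpha)$ is the binary entropy. A variable $X$ has *proxy* $v$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$.

## 2 Motivations

### 2.1 Theoretical motivation

The guarantees of Ohnishi et al. (2024) assume near-periodicity. They suggest checking their hyperparameters through the consistency of the outputs, and ask whether such a check can be justified. Detecting a violation of periodicity is the weakest requirement for such a check. A lower bound for detection also applies to every estimation task that would separate the system from a fixed point.

### 2.2 Practical motivation

State-dependent noise is common in bandit problems. A click is a Bernoulli variable whose law depends on its mean, and so is the output of a dithered one-bit sensor. Section 6 shows that this standard reward model already hides familiar chaotic maps.

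## 3 Related work

The closest work is Ohnishi et al. (2024), whose observation and noise model we use. Jayraj et al. (2026) study unknown oscillators under bandit feedback. These dynamics have zero entropy.

The connection between zero entropy and filtering goes back to Furstenberg (1967). McGoff and Nobel (2020) prove that empirical risk minimization separates zero-entropy models from i.i.d. noise independent of the signal. They also show that least squares can fail at positive entropy. Lalley (1999) and Lalley and Nobel (2006) study when the states of a chaotic orbit can be denoised. These works concern passive observation. The preprint arXiv:2612.50958 shows that different latent dynamics can produce the same rewards in Bernoulli restless bandits. To our knowledge, neither the threshold nor the exponent proved here has appeared before.

Several ideas come from information theory. Comparing the entropy of an input with the information needed to imitate an output law is the principle of soft covering and channel resolvability (Wyner, 1975; Han and Verdú, 1993). Kumar et al. (2014) study exact synthesis of distributions. The quantity $\rho^2/2R^2$ is the low-power capacity of the Gaussian channel, approached by rare large pulses (Verdú, 1990). Our setting additionally requires exact imitation, causally, against adaptive arms, by a deterministic system. The cancellation in Lemma 5.3 and Section 6 is the classical one for Riesz products (Zygmund, 1959, Chapter V).

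## 4 Problem definition

### 4.1 Systems and their distance from periodicity

**Definition 4.1 (System).** A *system* in $\mathbb R^k$ is a triple $\mathsf S=(\Theta,f,\nu)$. Here $\Theta\subset\mathbb R^k$ is a bounded Borel set, $f:\Theta\to\Theta$ is Borel, and $\nu$ is an ergodic invariant probability measure. Its Kolmogorov–Sinai entropy is $h(\mathsf S)$. It is *smooth* if $\Theta$ is compact and $f$ extends to a $C^\infty$ map of $\mathbb R^k$.

**Definition 4.2 (Ratio).** Let $\mathcal I_L$ be the $\sigma$-field of $f^L$-invariant sets, and let $\theta\sim\nu$. Put
$$\rho_L^2=\mathbb E\big\|\theta-\mathbb E[\theta\mid\mathcal I_L]\big\|^2,\qquad \kappa_L=\frac{2R^2h(\mathsf S)}{\rho_L^2},$$
with $\kappa_L=\infty$ if $\rho_L=0$.

By the ergodic theorem, $\rho_L^2$ is the long-run mean-square distance of a typical trajectory from the best $L$-periodic sequence.

### 4.2 Problem setting

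Fix $R>0$, an integer $L\ge1$ and $\delta\in(0,1/2)$. A learner chooses $x_t$ from its past rewards and a random seed independent of the trajectory. Its *transcript* consists of the seed and the rewards.

**Assumption 1 (Arms).** The arms are the closed unit ball of $\mathbb R^d$.

**Assumption 2 (Noise).** There is a filtration $(\mathcal F_t)$ such that the trajectory and the seed are $\mathcal F_0$-measurable, $\eta_t$ is $\mathcal F_t$-measurable, and $\eta_t$ has proxy $R^2$ given $\mathcal F_{t-1}$. Such noise is called *admissible*.

For a fixed initial state, this is the noise assumption of Ohnishi et al. (2024). The unit ball satisfies their condition on arms. As they remark, some bound on the arms is needed for any lower bound.

**Definition 4.3 (Sample complexity).** For a system $\mathsf S$ in $\mathbb R^k$ and $d\ge k$, consider two hypotheses:

- $H_0$: $\theta_{t+L}=\theta_t$ for all $t$.
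- $H_1$: $\theta_t=Uf^t(\theta)$, where $\theta\sim\nu$ and $U\in\mathbb V_{d,k}$ is unknown.

Let $T_d(\mathsf S)$ be the least horizon at which some learner, knowing $\mathsf S$, errs with probability at most $\delta$ for every periodic trajectory, every $U$ and every admissible noise. Under $H_1$ the probability includes the draw of $\theta$. If no horizon suffices, $T_d(\mathsf S)=\infty$.

**Definition 4.4 (Invisible system).** The system is *invisible* if, for every $d\ge k$ and every $U$, some admissible noise has the following property. Under $H_1$, every learner's rewards are i.i.d. centered Gaussian with a fixed variance at most $R^2$, and independent of its seed.

The fixed point $0$ with Gaussian noise produces the same rewards. An invisible system therefore has $T_d=\infty$, even if $U$ is known. We ask:

- For which ratios can a system be invisible?
- When invisibility is excluded, how fast can $T_d$ grow with $d$?

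## 5 Algorithms and theory

### 5.1 Detection of non-periodicity

A *probe* is a nonzero word $y=(y_1,\dots,y_m)$ with letters in $\mathbb Q^{k'}$, where $k'\ge1$ and $L\mid m$. Write $\|y\|^2=\sum_j\|y_j\|^2$. Fix a distribution $\Pi$, not depending on $d$, that gives every probe positive mass.

> **Algorithm 1 (Random probing).** Input: $d,L,R,\delta$. For trials $i=1,2,\dots$:
>
> 1. Set $\delta_i=\delta/(i(i+1))$, $n_i=\lceil\ln^2(2/\delta_i)\rceil$ and $\epsilon_i=\sqrt{2\ln(2/\delta_i)/n_i}$.
> 2. Draw $y\sim\Pi$. Skip the trial if $k'>d$ or $m>n_i$. Otherwise draw $V$ uniformly from $\mathbb V_{d,k'}$.
> 3. For blocks $b=1,\dots,n_i$, pull the arms $Vy_j/\|y_j\|$, $j\in[m]$, in order, using any arm if $y_j=0$. Let $S_b$ be the sum of these rewards with weights $\|y_j\|$. After each block, wait $0$ or $L$ steps according to a fair coin.
> 4. Let $\bar S$ be the average of the $S_b$. Raise an alarm if
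> $$\frac1{n_i}\#\{b:S_b-\bar S\ge\|y\|^2+\epsilon_iR\|y\|\}>e^{-\|y\|^2/2R^2}+\epsilon_i .$$

The arms do not depend on the rewards. The algorithm knows neither $\mathsf S$ nor $k$.

**Theorem 5.1.** Under $H_0$, Algorithm 1 ever raises an alarm with probability at most $\delta$. Let $\mathsf S$ be a system in $\mathbb R^k$ with $\kappa_L<1$. Under $H_1$, the algorithm raises an alarm almost surely, for every $d\ge k$. Stopping it at a suitable horizon gives
$$\limsup_{d\to\infty}\frac{\ln T_d(\mathsf S)}d\le\frac k2\ln\frac1{1-\kappa_L}.$$

The proof is in Appendix A.

### 5.2 Hiding a system in the noise

Fix $0<\tau<\sigma$, $B>0$ and $p\in(0,1/4]$, and put
$$\Gamma=N(0,\sigma^2),\qquad A=\frac\sigma\tau,\qquad\Lambda=\frac{B^2}{2(\sigma^2-\tau^2)}.$$
A *pulse source* is a stationary process $Y_t=Bs_te_{a_t}$. The letters $a_t$ lie in $\{0,\dots,k\}$. The $s_t$ are independent fair signs, independent of the letters.

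For $w\in\mathbb R^k$ and $i\in[k]$, let $\ell_i$ be the density of $\frac12N(Bw_i,\tau^2)+\frac12N(-Bw_i,\tau^2)$ with respect to $\Gamma$. Completing the square gives
$$\ell_i\le Ae^{\Lambda w_i^2}.\tag{5.1}$$

**Lemma 5.2 (Masking rule).** Let $\beta$ be a probability vector on $\{0,\dots,k\}$ with
$$\beta_0\ge1-2p,\qquad A\sum_{i=1}^k\beta_ie^{\Lambda w_i^2}\le1.\tag{5.2}$$
Then $\ell_0=(1-\sum_{i\ge1}\beta_i\ell_i)/\beta_0$ is an even probability density with respect to $\Gamma$, bounded by $1/(1-2p)$.

Draw $r\sim N(\pm Bw_i,\tau^2)$ when $Y=\pm Be_i$, and draw $r$ from $\ell_0$ when $Y=0$. Given $Y$, the variable $r-\langle w,Y\rangle$ has proxy $\sigma^2/(1-2p)$. If the letter of $Y$ has law $\beta$ and its sign is fair, then $r\sim\Gamma$.

*Proof.* Nonnegativity follows from (5.1) and (5.2). The other properties of $\ell_0$ and the identity $\sum_{i\ge0}\beta_i\ell_i=1$ follow from its definition. This identity gives the last claim.

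If $Y\ne0$, the noise is $N(0,\tau^2)$. If $Y=0$, symmetry and Bernoulli's inequality give
$$\mathbb Ee^{\lambda r}=1+\mathbb E(\cosh\lambda r-1)\le1+\frac{e^{\lambda^2\sigma^2/2}-1}{1-2p}\le\exp\frac{\lambda^2\sigma^2}{2(1-2p)}.\qquad\square$$

The next lemma turns a source into a deterministic system.

**Lemma 5.3 (From sources to systems).** Let $Y_t=\Phi(\zeta_t)$ be a pulse source, where $(\zeta_t)$ is the stationary trajectory of an ergodic measure-preserving map $\mathsf Z$ of a standard Borel space. Let $\sigma\le R_0<R$ and $\alpha\in(0,1/2)$. There is a system $\mathsf S$ in $\mathbb R^k$ with the following properties.

1. It is isomorphic to the product of $\mathsf Z$ and the one-sided Bernoulli $(\alpha,1-\alpha)$ shift. Thus $h(\mathsf S)=h(\mathsf Z)+H(\alpha)$. It can be chosen smooth if $\mathsf Z$ is the one-sided shift of a finite Markov chain and $\Phi$ reads the current state of the chain.
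2. For every $L$, $\rho_L^2\ge\mathbb E\|Y_0\|^2$.
3. Let $U$ be fixed, or random and independent of everything else. Suppose rewards for $UY_t$ can be generated from $\zeta_0$, $U$ and the past arms and rewards, together with the current arm, with conditional noise proxy $R_0^2$. Suppose also that every learner's transcript up to time $T$ is within total variation $\Delta$ of its transcript under i.i.d. $\Gamma$ rewards. Then the same bound holds for $\mathsf S$, with admissible noise and with $\Gamma$ replaced by a centered Gaussian law of variance at most $R^2$.

*Proof.* Let $\omega^2=(R^2-R_0^2)/4$ and $\varepsilon=\min\{B/5,\omega/\sqrt{2\pi}\}$. Independently of $\zeta_0$, let $\xi_t$ be i.i.d., equal to $1$ with probability $\alpha$ and to $-\alpha/(1-\alpha)$ otherwise. These variables are centered. Choose a Borel injection $J$ with values in $[1,2]$, and set
$$J_t=J(\zeta_t;\xi_{t+1},\xi_{t+2},\dots),\qquad\theta_t=Y_t+\varepsilon\xi_tJ_te_1.$$

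*Part 1.* The perturbation has norm less than $B/2$. So $\theta_t$ determines $Y_t$, then $\xi_t$ through a sign, and then $J_t$. Thus $(\zeta_t;\xi_t,\xi_{t+1},\dots)\mapsto\theta_t$ is a Borel injection. Transport the product dynamics through it. The product of an ergodic system and a Bernoulli shift is ergodic.

In the Markov case, let $z_t$ be the state of the chain. Label the pairs (state, value of $\xi$) by the distinct even digits $0,2,\dots,b-2$, and take
$$J_t=1+\sum_{j\ge0}\operatorname{digit}(z_{t+j},\xi_{t+j+1})\,b^{-j-1}.$$
The encoding is continuous and injective, so $\Theta$ is compact. The values of $(z_0,z_1,\xi_0,\xi_1)$ split $\Theta$ into finitely many disjoint compact pieces. On each piece, $J_1-1=b(J_0-1)-\operatorname{digit}(z_0,\xi_1)$, so $f$ is affine there. Bump functions give a smooth extension.

*Part 2.* For $t\ne t'$, the signs give $\mathbb E\langle Y_t,Y_{t'}\rangle=0$. Every other term of $\langle\theta_t,\theta_{t'}\rangle$ has mean zero, by averaging over its earliest factor $\xi$. The states are therefore orthogonal in $L^2$, and the mean ergodic theorem gives $\mathbb E[\theta\mid\mathcal I_L]=0$. Hence $\rho_L^2=\mathbb E\|\theta_0\|^2\ge\mathbb E\|Y_0\|^2$.

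*Part 3.* Let $w_t=U^\top x_t$, and generate $r'_t$ by the given rule. Conditionally independently, draw $r''_t$ with density
$$1+\frac{\varepsilon\xi_tJ_tw_{t,1}}{\omega\sqrt{2/\pi}}\operatorname{sgn}(r)$$
with respect to $N(0,\omega^2)$. This density is nonnegative, and the mean of $r''_t$ is $\varepsilon\xi_tJ_tw_{t,1}$. Return $r_t=r'_t+r''_t$.

If $X$ has this law and $X'$ is an independent copy, then $|X|$ is distributed as $|N(0,\omega^2)|$. Consequently
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb E\cosh\lambda(X-X')\le\mathbb E\cosh2\lambda X=e^{2\lambda^2\omega^2}.$$
The total noise has proxy $R_0^2+4\omega^2=R^2$.

Compare with the experiment in which the $r''_t$ are independent $N(0,\omega^2)$ variables. Given $\zeta_0$, $U$, the seed and $\xi$, the likelihood ratio of $(r'_t,r''_t)_{t\le T}$ is
$$\prod_{t=1}^T(1+g_t\xi_tJ_t),$$
where $g_t$ depends only on $U$, the seed and these observations. Only the first factor involves $\xi_1$, and it averages to one. Averaging over $\xi_2,\dots,\xi_T$ in turn removes the remaining factors.

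So the two experiments have the same law. In the second, $(r''_t)$ is merely an additional seed for a learner facing $UY_t$. The claim follows, with variance $\sigma^2+\omega^2\le R^2$. $\square$

**Theorem 5.4.**

1. For every $k\ge1$ and $\kappa>1$, there is an invisible smooth system in $\mathbb R^k$ with $\kappa_L\le\kappa$ for all $L$.
2. Let $\mathsf X$ be an invertible ergodic map of a standard probability space, with entropy $h\in(0,\infty)$. Let $\rho^2<2R^2h$. For some $k$, there is an invisible system in $\mathbb R^k$ whose natural extension is isomorphic to $\mathsf X$, with $\rho_L\ge\rho$ for all $L$.

The proof is in Appendix B. By Theorem 5.1, an invisible system always has $\rho_L^2\le2R^2h$. Part 2 says that this constraint is sharp within every such isomorphism class. In particular, invisibility is compatible with any Koopman eigenvalues that such a system can have.

### 5.3 The optimal exponent

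Fix $q\in(0,1/k)$. Call $u\in\{0,\dots,k\}^m$ *sparse* if each nonzero letter occurs at most $n=\lceil mq\rceil$ times.

**Lemma 5.5 (Unpredictable code).** Fix $K\ge1$ and $0<h_1<h_2$. For all large $m$, with $N=\lceil e^{h_2m}\rceil$, there are sparse words $u^1,\dots,u^N$ with two properties.

1. Their average number of nonzero letters is $(1-o(1))kqm$.
2. Let $0\le j<m$ and $W(u)=\prod_{l\le j}\phi_l(u_l)$, where each $\phi_l$ takes values in $[0,K]$. Suppose $W\le e^{h_1m}$ on sparse words and $N^{-1}\sum_vW(u^v)=1$. Then
$$\frac1N\sum_vW(u^v)\mathbf 1\{u^v_{j+1}=i\}\le2q\qquad\text{for all }i\in[k].$$

*Proof.* Draw the words independently, as follows. Draw i.i.d. letters, each nonzero letter having probability $q$. Then replace by $0$ every occurrence of a nonzero letter after its $n$-th. Given any prefix, each nonzero letter comes next with probability at most $q$.

The expected number of nonzero letters is $k\,\mathbb E\min\{\mathrm{Bin}(m,q),n\}=(1-o(1))kqm$. Chebyshev's inequality gives property 1 with probability tending to one.

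Put $M=e^{h_1m}$. Fix $i$ and a product $W$ bounded by $M$ on sparse words, not necessarily normalized. Let
$$X(u)=W(u)\big(\mathbf 1\{u_{j+1}=i\}-\tfrac32q\big).$$
Condition on the first $j$ letters, and put $x=W(u)/2M\le1/2$. Since $e^x-1\le3x/2$, the conditional mean of $e^{X/2M}$ is at most
$$\big(1+q(e^x-1)\big)e^{-3qx/2}\le1.$$
Markov's inequality shows that
$$\frac1N\sum_vX(u^v)\le\frac q4\tag{5.3}$$
fails with probability at most $e^{-Nq/8M}$.

Restrict the values of the $\phi_l$ to multiples of $\iota=q/(4mK^m)$. There are $e^{O(m^2)}$ such products, while $N/M$ grows exponentially. With probability tending to one, (5.3) therefore holds for every $i$ and every such product bounded by $M$ on sparse words.

Given $W$ as in property 2, round its factors down to multiples of $\iota$, obtaining $W'$. Then $0\le W-W'\le m\iota K^m=q/4$. Applying (5.3) to $W'$ bounds the sum in property 2 by $\frac32q+\frac q4+\frac q4=2q$. $\square$

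**Lemma 5.6 (Chance alignment).** Let $d\ge k+2$ and $c\in(0,1)$, and let $U$ be uniform on $\mathbb V_{d,k}$. For any fixed arms $x^1,\dots,x^k$,
$$\Pr\Big[\sum_{i=1}^k\langle x^i,Ue_i\rangle^2>kc\Big]\le d^k(1-c)^{k(d-k-2)/2}.$$

*Proof.* Given the earlier columns of $U$, the variable $Z_i=\langle x^i,Ue_i\rangle^2$ is stochastically dominated by $\mathrm{Beta}(\frac12,b_i)$, where $b_i=(d-i)/2$. Put $s=(d-k-2)/2$, so that $0\le s\le b_i-1$. The conditional mean of $(1-Z_i)^{-s}$ is at most
$$\frac{\int_0^1z^{-1/2}\,dz}{\int_0^1z^{-1/2}(1-z)^{b_i-1}\,dz}\le2b_i\le d.$$
If $\sum_iZ_i>kc$, the AM–GM inequality gives $\prod_i(1-Z_i)<(1-c)^k$. Apply Markov's inequality to $\prod_i(1-Z_i)^{-s}$. $\square$

**Theorem 5.7.** Let $k\ge1$ and $0<c<\kappa<1$. There are a smooth system $\mathsf S$ in $\mathbb R^k$ and an integer $m$ such that, for all $L$, we have $\kappa_L\le\kappa$ and
$$T_d(\mathsf S)\ge(1-2\delta)(md)^{-k}(1-c)^{-k(d-k-2)/2}\qquad\text{for all }d\ge k+2.$$
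This holds even if $H_0$ consists only of the fixed point $0$ with i.i.d. Gaussian noise of known variance.

The proof is in Appendix C. Letting $c\uparrow\kappa$ and using Theorem 5.1 gives our main result.

**Corollary 5.8.** For all $k,L\ge1$ and $\kappa\in(0,1)$,
$$\sup_{\mathsf S}\ \liminf_{d\to\infty}\frac{\ln T_d(\mathsf S)}d=\sup_{\mathsf S}\ \limsup_{d\to\infty}\frac{\ln T_d(\mathsf S)}d=\frac k2\ln\frac1{1-\kappa}.$$
The suprema run over systems in $\mathbb R^k$ with $\kappa_L\le\kappa$. They are unchanged if restricted to smooth systems.

## 6 Worked examples

The systems above live on Cantor sets or general Borel sets. The following exact calculations show the same phenomena for familiar maps with two-valued rewards.

**Lyapunov exponents: Chebyshev maps.** For $n\ge2$, let $\mathsf S_n$ be the map $\cos\varphi\mapsto\cos n\varphi$ on $[-1,1]$, with $\varphi$ uniform on $[0,2\pi]$. Its entropy and Lyapunov exponent equal $\ln n$, and $\rho_L^2=1/2$. The case $n=2$ is the logistic map $\theta\mapsto2\theta^2-1$.

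**Proposition 6.1.** If $R\ge1$, rewards in $\{-1,1\}$ are admissible for $\mathsf S_n$, and they are independent fair signs for every $n$ and every learner. If $R<1$ and $d\ge3$, then
$$T_d(\mathsf S_n)\ge(1-2\delta)\,d^{-1}(1-R^2)^{-(d-3)/2}.$$

*Proof.* Let $a=\min\{R,1\}$ and $w_t=U^\top x_t\in\mathbb R$. Until the first time that $|w_t|>a$, draw $r_t\in\{-a,a\}$ with mean $w_t\cos n^t\varphi$. From then on, use zero noise. This is admissible by Hoeffding's lemma.

Compare with the experiment that returns fair signs times $a$ from that time on. Its likelihood ratio with respect to fair signs throughout is
$$\prod_t(1+g_t\cos n^t\varphi),$$
where $g_t=w_tr_t/a^2$ before that time and $g_t=0$ afterwards. No nonempty signed sum of distinct powers of $n$ vanishes, so this product averages to one over $\varphi$. The comparison experiment therefore produces fair signs independent of $U$, as the fixed point $0$ also can.

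If $R\ge1$, that time never comes. If $R<1$, take $U$ uniform. By Lemma 5.6, the two experiments differ by time $T$ with probability at most $Td(1-R^2)^{(d-3)/2}$. A successful test requires this to be at least $1-2\delta$. $\square$

Thus, for $R\ge1$, all the Lyapunov exponents $\ln2,\ln3,\dots$ produce the same data. For the logistic map with $4R^2\ln2<1$, Theorem 5.1 and Proposition 6.1 place both limits of $d^{-1}\ln T_d$ between
$$\frac12\ln\frac1{1-R^2}\qquad\text{and}\qquad\frac12\ln\frac1{1-4R^2\ln2}.$$

**Periods and eigenvalues: a cycle of circles.** Take $P$ unit circles in mutually orthogonal planes. Send the angle $\varphi$ on circle $j$ to the angle $2\varphi$ on circle $j+1\bmod P$, and start from the uniform law. Every trajectory visits the circles in cyclic order, and distinct circles are at distance $\sqrt2$. All $P$-th roots of unity are Koopman eigenvalues.

Each mean reward has the form $g\cos(2^t\varphi+\psi)$ with $|g|\le1$. The calculation above shows that rewards in $\{-1,1\}$ are independent fair signs for every $P$. For $R\ge1$, no learner can therefore estimate this period.

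## 7 Discussion and conclusion

The polynomial guarantees of Ohnishi et al. (2024) cannot be extended to a general test of periodicity under their noise assumption. The worst-case cost is exponential in $d$ at every positive ratio below one, and detection can be impossible above one. Several questions remain.

**State-independent noise.** Our lower bounds use noise whose law depends on the state. They do not apply to i.i.d. noise independent of the trajectory.

**Individual systems.** Corollary 5.8 is a worst-case statement. The exponent of the logistic map is determined here only within the interval in Section 6. We do not settle whether a system with ratio exactly one can be invisible.

**Finite-sample bounds.** The $e^{o(d)}$ factor in the upper bound depends on the system, through the speed of convergence in the ergodic theorems. Uniform bounds would need further assumptions.

**Nearly periodic null hypotheses.** Theorem 5.1 tests exact periodicity. The lower bounds apply to any null hypothesis containing the fixed point $0$, but a positive tolerance may change the threshold.

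## A Proof of Theorem 5.1

In a trial, block $b$ occupies the times $t_b+1,\dots,t_b+m$, where $L\mid t_b$. We have
$$S_b=\sum_j\langle Vy_j,\theta_{t_b+j}\rangle+X_b,\qquad X_b=\sum_j\|y_j\|\eta_{t_b+j}.$$
Given the past, $X_b$ has proxy $R^2\|y\|^2$. Bars denote averages over the blocks of the trial.

**False alarms.** Under $H_0$, the first sum does not depend on $b$. Except with probability $e^{-n_i\epsilon_i^2/2}$, we have $\bar X\ge-\epsilon_iR\|y\|$. In that case every counted block satisfies $X_b\ge\|y\|^2$, an event of conditional probability at most $e^{-\|y\|^2/2R^2}$.

By Azuma's inequality, the frequency of this event exceeds that bound by $\epsilon_i$ with probability at most $e^{-2n_i\epsilon_i^2}$. Trial $i$ thus raises an alarm with probability at most $\delta_i$, and $\sum_i\delta_i=\delta$.

**A suitable probe.** Assume $H_1$, and write $h=h(\mathsf S)$ and $\rho=\rho_L$. Fix $\sqrt{\kappa_L}<\gamma_1<\gamma_2<\gamma_3<1$, with $\gamma_1$ rational. Choose $\epsilon\in(0,\rho/2)$ so small that
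$$\gamma_2-\frac\epsilon{\rho-2\epsilon}>\gamma_1,\qquad\frac{\gamma_1^2(\rho-2\epsilon)^2}{2R^2}>h+\epsilon.\tag{A.1}$$

Let $z=\theta-\mathbb E[\theta\mid\mathcal I_L]$, viewed as a function on $\Theta$, and let $z_j=z\circ f^j$. Then $\mathbb E[z_j\mid\mathcal I_L]=0$, and $f^j(\theta)-z_j$ is $L$-periodic in $j$. By ergodicity, $\mathcal I_L$ is generated by at most $L$ atoms.

Take a finite partition $\mathcal P$ refining these atoms, and a $\mathcal P$-measurable function $\hat z$ with values in $\mathbb Q^k$ and $\|z-\hat z\|\le\epsilon$. Consider the cells $F$ of $\bigvee_{j=1}^mf^{-j}\mathcal P$ for which
$$\nu(F)\ge e^{-m(h+\epsilon)},\qquad\sum_{j=1}^m\|\hat z\circ f^j\|^2\ge m(\rho-2\epsilon)^2\ \text{ on }F.$$
By the Shannon–McMillan theorem and the ergodic theorem, their total measure tends to one. For a large multiple $m$ of $L$, each atom $\Omega$ of $\mathcal I_L$ therefore contains such a cell.

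Condition on $\theta\in\Omega$ and fix such a cell $F$. Let $y_j$ be the value of $\gamma_1\hat z\circ f^j$ on $F$. Call $V\in\mathbb V_{d,k}$ *aligned* if $\langle Vv,Uv\rangle\ge\gamma_2\|v\|^2$ for all $v\in\mathbb R^k$. For aligned $V$, the Cauchy–Schwarz inequality gives, on $F$,
$$\sum_j\langle Vy_j,Uz_j\rangle\ge\frac{\|y\|^2}{\gamma_1}\Big(\gamma_2-\frac\epsilon{\rho-2\epsilon}\Big).$$
By (A.1), we may fix $m$ so large that
$$\sum_j\langle Vy_j,Uz_j\rangle\ge\|y\|^2+3R\|y\|\ \text{ on }F,\qquad e^{-\|y\|^2/2R^2}\le\frac{\nu(F)}4.\tag{A.2}$$
Call a trial *good* if it draws this probe and an aligned $V$.

**Averages along the blocks.** For bounded $g$, we claim that
$$\frac1n\sum_{b=1}^ng(f^{t_b}\theta)\to\mathbb E[g\mid\mathcal I_L]\quad\text{in }L^2,\tag{A.3}$$
uniformly in the starting time $t_1$.

The operator $Qg=\frac12(g\circ f^m+g\circ f^{m+L})$ is a contraction of $L^2(\nu)$. By strict convexity, its fixed vectors are invariant under both $f^m$ and $f^{m+L}$, hence under $f^L$. Let $g_0=g-\mathbb E[g\mid\mathcal I_L]$, which is orthogonal to these vectors. The squared error in (A.3) is
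$$n^{-2}\sum_{b,b'}\langle g_0,Q^{|b-b'|}g_0\rangle.$$
It tends to zero by the mean ergodic theorem for contractions, proving the claim.

**Good trials raise an alarm.** Put $D_b=\sum_j\langle Vy_j,Uz_{t_b+j}\rangle$. Then
$$S_b-\bar S=D_b-\bar D+X_b-\bar X.$$
As $i\to\infty$, we have $\bar X\to0$ in probability. By (A.3), also $\bar D\to0$, and the fraction of blocks with $f^{t_b}\theta\in F$ tends to $\nu(F\mid\Omega)\ge\nu(F)$.

Each block satisfies $X_b\ge-2R\|y\|$ with conditional probability at least $1-e^{-2}>3/4$. By Azuma's inequality, with probability tending to one, a fraction at least $\nu(F)/2$ of the blocks has both properties. By (A.2), these blocks satisfy
$$S_b-\bar S\ge\|y\|^2+R\|y\|-|\bar D|-|\bar X|.$$
Since $\epsilon_i\to0$, the second part of (A.2) shows that a good trial raises an alarm with probability tending to one. The convergence is uniform in $d$, $U$, the aligned $V$ and the noise.

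**Waiting for a good trial.** The matrix $V$ is aligned with positive probability for every $d\ge k$, since all $V$ near $U$ are aligned. Good trials thus occur infinitely often, and an alarm is raised almost surely.

For $d\ge2k+1$, the matrix $G=V^\top U$ has density proportional to
$$\det(I-G^\top G)^{(d-2k-1)/2}$$
on the unit ball of the operator norm (Eaton, 1989, Chapter 7). This expression is at most one. On the ball of radius $(\gamma_3-\gamma_2)/2$ about $\frac12(\gamma_2+\gamma_3)I$, the matrix $V$ is aligned and $\|G\|\le\gamma_3$. Hence
$$\Pr[V\text{ is aligned}]\ge\Big(\frac{\gamma_3-\gamma_2}2\Big)^{k^2}(1-\gamma_3^2)^{k(d-2k-1)/2}.$$

Choose $i_0$, independent of $d$, such that every good trial of index at least $i_0$ is run and raises an alarm with probability at least $1-\delta/2$. Except with probability $\delta/2$, such a trial occurs among the first $C(1-\gamma_3^2)^{-kd/2}$ trials. The constant $C$ does not depend on $d$, and it can be chosen common to the finitely many atoms.

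Each of these trials takes at most $2n_i^2=O(d^4)$ steps. Therefore
$$T_d=O\big(d^4(1-\gamma_3^2)^{-kd/2}\big).$$
Finally, let $\gamma_3\downarrow\sqrt{\kappa_L}$. $\square$

## B Proof of Theorem 5.4

Take $0<\tau<\sigma<R$. Let $p$ be so small that $p\le1/4$, $2pA<1$ and $R_0^2:=\sigma^2/(1-2p)<R^2$. Let the letters be i.i.d., with $\beta_0=1-p$ and $\beta_i=p/k$ for $i\in[k]$. Choose $B$ so that
$$\Lambda=\ln\frac k{2pA}.$$
For $\|w\|\le1$, convexity gives $\sum_ie^{\Lambda w_i^2}\le k+e^\Lambda$. Thus
$$A\sum_{i\ge1}\beta_ie^{\Lambda w_i^2}\le Ap+\tfrac12\le1,$$
and (5.2) holds for every arm.

Apply Lemma 5.2 at each time, with $w=U^\top x_t$. Since $Y_t$ is independent of the past, the rewards are i.i.d. with law $\Gamma$. Lemma 5.3, with $\Delta=0$, then produces an invisible system. The source has
$$h(Y)=H(p)+p\ln(2k)=p\Lambda+O(p),\qquad\mathbb E\|Y_0\|^2=2(\sigma^2-\tau^2)p\Lambda,$$
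where the implied constant depends only on $A$.

**Part 1.** Choose $\sigma,\tau$ with $R^2/(\sigma^2-\tau^2)<\kappa$, and let $\mathsf Z$ be the one-sided shift of $Y$. As $p\to0$ with $k$ fixed, $\Lambda\to\infty$. So $2R^2h(Y)/\mathbb E\|Y_0\|^2<\kappa$ for small $p$. Take $\alpha$ small enough that adding $H(\alpha)$ to the entropy preserves this inequality.

**Part 2.** Choose $h'\in(0,h)$ and $\sigma,\tau$ with $2(\sigma^2-\tau^2)h'>\rho^2$. Take $k=\lceil e^{h'/p}\rceil$, so that $p\Lambda\to h'$ as $p\to0$. For small $p$ and $\alpha$,
$$\mathbb E\|Y_0\|^2>\rho^2,\qquad h(Y)+H(\alpha)<h.$$

We use two published theorems. Every invertible ergodic map of positive entropy is isomorphic to the product of a Bernoulli shift and a map of arbitrarily small entropy (Austin, 2018). Two-sided Bernoulli shifts of equal entropy are isomorphic (Ornstein, 1970).

By the first, $\mathsf X$ splits off a Bernoulli factor of entropy greater than $h(Y)+H(\alpha)$. By the second, $\mathsf X$ is then isomorphic to the product of the two-sided shift of $Y$, the two-sided Bernoulli $(\alpha,1-\alpha)$ shift, and a further invertible ergodic map $\mathsf X'$.

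Apply Lemma 5.3 with $\mathsf Z$ equal to the product of $\mathsf X'$ and the two-sided shift of $Y$. The resulting system has natural extension isomorphic to $\mathsf X$. $\square$

## C Proof of Theorem 5.7

**Parameters.** Choose $c<c_1<c_2<\kappa$. Then choose $0<\tau<\sigma<R$ with $c_2R^2<\kappa(\sigma^2-\tau^2)$. Let $\Lambda=\ln(1/(2pA))$, where $p\le1/4$ is so small that
$$(c_1-c)\Lambda>4+\ln A,\qquad\Big(c_2+\frac{\ln2}\Lambda\Big)R^2<\kappa(\sigma^2-\tau^2),\tag{C.1}$$
and $R_0^2:=\sigma^2/(1-2p)<R^2$. This determines $B$.

Take the code of Lemma 5.5 with
$$q=\frac pk,\qquad K=\frac1{2p}=Ae^\Lambda,\qquad h_1=c_1p\Lambda,\qquad h_2=c_2p\Lambda.$$
The block length $m$ will be large, but independent of $d$.

**The system.** Concatenate codewords with independent uniform indices, and start at a uniform position within a block. Attach independent fair signs to the nonzero letters. This pulse source is a function of an irreducible finite Markov chain. The state of the chain records the index, the signs of the nonzero letters of the block, and the position.

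As $m\to\infty$, the entropy of the chain is at most
$$\frac{\ln N+kn\ln2}m=c_2p\Lambda+p\ln2+o(1),$$
while
$$\mathbb E\|Y_0\|^2=(1-o(1))\,2(\sigma^2-\tau^2)p\Lambda.$$
By (C.1), for large $m$ and small $\alpha$, Lemma 5.3 gives a smooth system with $\kappa_L\le\kappa$ for all $L$. By part 3 of that lemma, it remains to mask the source.

**The noise.** Draw $U$ uniformly, condition on the starting position, and put $w_t=U^\top x_t$. Call a time $t$ *lucky* if
$$\sum_{i=1}^k\max_{t'}w_{t',i}^2>kc,$$
where $t'$ runs over the times $1\le t'\le t$ in the same block as $t$. Let $t^*$ be the first lucky time.

From time $t^*$ on, use independent $N(0,\sigma^2)$ noise. For $t<t^*$, use Lemma 5.2 with $w=w_t$. Take $\beta$ to be the conditional law of $a_t$ given $U$, the seed and the earlier rewards. We verify (5.2) by induction on $t$.

Suppose $t<t^*$ occupies position $j+1$ of its block. For $l\le j$, let $\phi_l(i)$ be the density $\ell_i$ used at position $l$, evaluated at the reward observed there. Set $\phi_l=1$ for positions before time $1$.

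The index of a new block is uniform and independent of the past. By Bayes' formula, the conditional probability of index $v$ is therefore $W(u^v)/N$, where
$$W(u)=\prod_{l\le j}\phi_l(u_l).$$
No further normalization is needed, because $\sum_i\beta_i\ell_i=1$ at each step. In particular, $N^{-1}\sum_vW(u^v)=1$.

All factors lie in $[0,K]$, by (5.1) and the bound $\ell_0\le1/(1-2p)\le K$. Since $t$ is not lucky, every sparse word satisfies
$$\begin{aligned}
\ln W(u)&\le m\ln\frac1{1-2p}+n\sum_{i=1}^k\Big(\ln A+\Lambda\max_{t'}w_{t',i}^2\Big)\\
&\le4pm+(pm+k)(\ln A+c\Lambda)\\
&\le c_1p\Lambda m.
\end{aligned}$$
The last inequality holds for large $m$ by (C.1).

Lemma 5.5 now gives $\beta_i\le2p/k$ for every $i\in[k]$. Hence $\beta_0\ge1-2p$ and
$$A\sum_{i\ge1}\beta_ie^{\Lambda w_{t,i}^2}\le2pAe^\Lambda=1.$$
This proves (5.2). The noise has proxy $R_0^2$ at all times.

**Indistinguishability.** The current sign is independent of the current letter and the past. By Lemma 5.2, for $t<t^*$ the reward has law $\Gamma$ given $U$, the starting position, the seed and the earlier rewards. Whether $t<t^*$ is determined by these same variables.

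We can therefore couple the experiment, until time $t^*$, with one whose rewards are i.i.d. $\Gamma$ and independent of $U$, the starting position and the seed. In that experiment the arms are independent of $U$.

At each time there are at most $m^k$ choices of the $k$ maximizing times in the definition of a lucky time. By Lemma 5.6 and a union bound, the two transcripts up to time $T$ are within total variation
$$\Delta=T(md)^k(1-c)^{k(d-k-2)/2}.$$

Lemma 5.3 transfers this bound to $\mathsf S$, against the fixed point $0$ with i.i.d. Gaussian noise. A learner with error at most $\delta$ for every $U$ also has error at most $\delta$ for uniform $U$. It therefore needs $\Delta\ge1-2\delta$, which is the claimed bound. $\square$
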